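# Globally Convergent Total Variation Schemes for Two-Phase and Inclusion Problems in Impedance Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a discontinuous conductivity in dimension $d\ge2$ from the Neumann-to-Dirichlet map on an arbitrary open part of the boundary. We show that total variation minimization under two convex constraints recovers the conductivity exactly, with no knowledge of the interfaces, in two situations. The first is that of two known materials separated by interior Lipschitz interfaces of any topology. The second is that of finitely many separated Lipschitz inclusions without holes, whose unknown constant values lie between the known background value and a known bound.

On this basis we construct variants of the iterated variational, Levenberg-Marquardt and Landweber total variation schemes in which all subproblems are convex. For the above conductivities they are convergent regularization methods under a discrepancy principle, from every starting value and without any nonlinearity condition. For $C^2$ inclusions in a constant background, contained in a known compact subset of the domain, we prove a logarithmic rate without a source condition.

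AMS Subject classification: 65N21, 35R30, 65J22, 90C25

## 1 Introduction

Total variation penalties are a natural choice when the unknown in an inverse problem describes a body composed of a few materials. A prominent example is electrical impedance tomography, where a conductivity with unknown interfaces has to be found from boundary measurements (cf. [CCT05; Ron08]). The usual regularization theory for this problem concerns global minimizers of a nonconvex functional and does not say how to compute them.

Bachmayr and Burger [BB09] addressed this difficulty for general nonlinear problems by extending the Bregman iteration of [OBG+05]. They obtained three schemes, two of which have convex subproblems. Their convergence results, like the later ones in [JW13; JZ14], need a starting value near the solution and a nonlinearity condition of tangential cone type. They single out two situations in which such a condition is unavailable: boundary measurements, and discontinuous coefficients in the principal part of the equation. Impedance tomography combines both, and cone conditions are known for it only in finite-dimensional or otherwise restricted settings (cf. [LR08; Kin22]).

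In this paper we remove both requirements for two standard classes of conductivities, by modifying the schemes. We take as unknown a local volume fraction $x$ of two known reference materials, and we require the data to lie between the responses of their arithmetic and their harmonic mean. This constraint is convex. Our main result is that total variation minimization under it is exact (Theorem 6) for

- two known materials separated by interior Lipschitz interfaces, including holes and nested components;
- finitely many separated Lipschitz inclusions without holes, of unknown number, shapes and constant values, provided the values lie between the known background and a known bound.

The contrast is arbitrary. The three resulting schemes terminate after a number of steps polynomial in the inverse noise level. As the noise vanishes and the set of applied currents becomes complete, the stopped iterates converge to the true solution together with their total variations (Corollary 7). For $C^2$ inclusions in a constant background, at a known distance from the boundary, the error decays logarithmically (Theorem 10).

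Uniqueness for such conductivities goes back to [KV85; Isa88]. What is new, to our knowledge, is a single convex problem that returns both the interfaces and the values. The closest results are the following. Harrach [Har23] reformulated the problem on a *known* finite partition as a convex semidefinite program, with a cost vector obtained by compactness. Zhu, Zhong and Harrach [ZZH26] use an explicit cost to find the values on *known* separated inclusions, also from finitely many electrodes. The monotonicity method [HU13] and its convex variational form [HM16] find outer shapes, but neither values nor holes. Garde [Gar20] reconstructs layered conductivities, including some that we do not cover, from exact data by successive monotonicity tests over families of sets. The convex lifting in [APS25] is exact under an additional source condition. Variational constraints on the conductivity were introduced in [BK90], and relaxation by mixtures appears in [KV87].

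## 2 Iteration Schemes

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We write $L^2_\diamond(\Gamma)$ for the functions in $L^2(\Gamma)$ with mean zero, and $\|\cdot\|$ for its norm and the associated operator norm. Points of $\Omega$ are denoted by $y$.

We fix known functions $\gamma_0,\gamma_1\in L^\infty(\Omega)$ with positive essential infima and $\gamma_0\ne\gamma_1$ a.e. Let $\mathcal Q$ be the set of measurable $q$ lying pointwise between them. For $q\in\mathcal Q$ and $g\in L^2_\diamond(\Gamma)$, let $u_q^g\in H^1(\Omega)$ be the solution, with mean zero on $\Gamma$, of

$$\int_\Omega q\nabla u_q^g\cdot\nabla v=\int_\Gamma gv\qquad\text{for all }v\in H^1(\Omega).$$

The Neumann-to-Dirichlet map $\Lambda(q)g=u_q^g|_\Gamma$ is compact and self-adjoint. By the Meyers estimate for Neumann problems [Grö89], there are $p\in(2,4]$ and $C>0$ with

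$$\|\nabla u_q^g\|_{L^p(\Omega)}\le C\|g\|\qquad\text{for all }q\in\mathcal Q,\ g\in L^2_\diamond(\Gamma).\tag{1}$$

We work in $X=L^\sigma(\Omega)$ with $\sigma=p/(p-2)\ge2$, so that $X^*=L^{p/2}(\Omega)$.

The exact conductivity is $\bar q\in\mathcal Q$. Currents are applied from a closed, possibly finite-dimensional, subspace $V\subset L^2_\diamond(\Gamma)$ with orthogonal projection $P$. The data are a compact self-adjoint operator $\Lambda^\delta$ on $V$ with

$$\|\Lambda^\delta-P\Lambda(\bar q)|_V\|\le\delta,\qquad\delta>0.$$

We measure their incompleteness by $\omega=\sup_{q\in\mathcal Q}\|\Lambda(q)-P\Lambda(q)P\|$. All $\Lambda(q)$ map the unit ball into one compact set, so $\omega\to0$ whenever $P\to I$ strongly.

The following classical energy bounds (cf. [BK90; KSS97]) take the place of the nonlinearity condition.

**Lemma 1.** *Let $q,\tilde q\in\mathcal Q$ and $u=u_{\tilde q}^g$. Then*

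$$\int_\Omega(2\tilde q-q)|\nabla u|^2\le\langle g,\Lambda(q)g\rangle\le\int_\Omega\frac{\tilde q^2}{q}|\nabla u|^2,\tag{2}$$

*with equality on both sides if $q=\tilde q$.*

*Proof.* For $v=u_q^g$ we have $\langle g,\Lambda(q)g\rangle=\int q|\nabla v|^2=\int\tilde q\nabla u\cdot\nabla v$ and $\int q\nabla v\cdot\nabla u=\int\tilde q|\nabla u|^2$. Now expand $\int q|\nabla v-\nabla u|^2\ge0$ and $\int q|\nabla v-(\tilde q/q)\nabla u|^2\ge0$. □

In particular, $q\ge\tilde q$ implies $\Lambda(q)\preceq\Lambda(\tilde q)$ in the sense of quadratic forms. Using the left inequality with both orders of $q,\tilde q$, together with (1), we also get

$$\|\Lambda(q)-\Lambda(\tilde q)\|\le C\|q-\tilde q\|_X.\tag{3}$$

For $x\in X$ define the affine expressions

$$M(x)=(1-x)\gamma_0+x\gamma_1,\qquad R(x)=\frac{1-x}{\gamma_0}+\frac{x}{\gamma_1}.$$

For $0\le x\le1$ let $H(x)=1/R(x)$. Then $H(x)\le M(x)$, with equality where $x\in\{0,1\}$. The conductivity represented by $x$ is

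$$Q(x)=M(x)\ \text{ where }\gamma_1>\gamma_0,\qquad Q(x)=H(x)\ \text{ where }\gamma_1<\gamma_0,$$

and $\bar x$ is the $[0,1]$-valued function with $Q(\bar x)=\bar q$.

Let $K\subset\overline\Omega$ be a known closed set, for instance $K=\overline\Omega$, and put $\mathcal A=\{x\in X:0\le x\le1,\ x=0\text{ outside }K\}$. As in [BB09] we use

$$J(x)=\frac\kappa2\|x\|_{L^2(\Omega)}^2+|x|_{BV(\Omega)}\quad\text{for }x\in\mathcal A,\qquad J(x)=+\infty\quad\text{otherwise},$$

with $\kappa>0$. For $\varepsilon\ge0$ set

$$\mathcal C_\varepsilon=\{x\in\mathcal A:\ \Lambda(M(x))-\varepsilon I\preceq\Lambda(\bar q)\preceq\Lambda(H(x))+\varepsilon I\}.$$

By Lemma 1, $\langle g,\Lambda(M(x))g\rangle$ is a maximum of affine functions of $x$, and $\langle g,\Lambda(H(x))g\rangle$ is a minimum of such functions. Hence $\mathcal C_\varepsilon$ is closed and convex. It contains $\bar x$, because $H(\bar x)\le\bar q\le M(\bar x)$. The convex problem underlying our schemes is

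$$\text{minimize }J(x)\quad\text{subject to}\quad\Lambda(M(x))\preceq\Lambda(\bar q)\preceq\Lambda(H(x)).\tag{4}$$

To define the residual, let $\tilde x\in\mathcal A$ and $g\in V$ with $\|g\|\le1$, and put

$$
\begin{aligned}
A^+(x;\tilde x,g)&=\int_\Omega\big(2M(\tilde x)-M(x)\big)|\nabla u^g_{M(\tilde x)}|^2-\langle g,\Lambda^\delta g\rangle,\\
A^-(x;\tilde x,g)&=\langle g,\Lambda^\delta g\rangle-\int_\Omega R(x)H(\tilde x)^2|\nabla u^g_{H(\tilde x)}|^2.
\end{aligned}
$$

These functions are affine in $x\in X$. By (1) they have a common Lipschitz constant $L$, independent of the data. Their supremum $\Phi(x)$ over $\tilde x$, $g$ and both signs is therefore convex and $L$-Lipschitz. For $x\in\mathcal A$, Lemma 1 gives

$$\Phi(x)=\max_{g\in V,\ \|g\|\le1}\ \max\big\{\langle g,(\Lambda(M(x))-\Lambda^\delta)g\rangle,\ \langle g,(\Lambda^\delta-\Lambda(H(x)))g\rangle\big\}.\tag{5}$$

If $x$ takes only the values $0$ and $1$, this is the usual residual in the operator norm.

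All three schemes start from any $x_0\in\mathcal A$, with $\xi_0=0$ and $\beta_0=0$. Given $\alpha_k>0$ and a model $\varphi_k$ of $\Phi$, we set

$$\Psi_k(x)=\frac1{2\alpha_k}\big(\varphi_k(x)-\delta\big)_+^2+\big(\beta_k-\langle\xi_k,x-x_k\rangle\big)_+$$

and define

$$x_{k+1}=\operatorname*{arg\,min}_{x\in X}\{J(x)+\Psi_k(x)\},\tag{6a}$$

$$\xi_{k+1}\in\partial J(x_{k+1})\cap\big(-\partial\Psi_k(x_{k+1})\big),\qquad\beta_{k+1}=\Psi_k(x_{k+1}).\tag{6b}$$

Without the second positive part in $\Psi_k$, the penalty in (6a) would be the Bregman distance $J(x)-J(x_k)-\langle\xi_k,x-x_k\rangle$ up to a constant. The truncation keeps the total variation of the iterates bounded. It is a penalized form of the aggregated half-space used in outer approximation methods (cf. [BS14]).

### 2.1 Iterated Variational Method

Here $\varphi_k=\Phi$. Unlike the corresponding step in [BB09], the subproblem is convex for every $\alpha_k$.

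### 2.2 Levenberg-Marquardt-Type Method

Linearizing the two operators in (5) at $x_k$ gives $\varphi_k(x)=\sup_{g,\pm}A^\pm(x;x_k,g)$. This model involves forward solutions only for the conductivities $M(x_k)$ and $H(x_k)$.

### 2.3 Landweber-Type Method

We keep only a sign and a current $g_k$ at which (5) is attained for $x=x_k$. Then $\varphi_k(x)=A^\pm(x;x_k,g_k)$ is affine, with slope $s_k\in X^*$, and (6b) gives

$$\xi_{k+1}=\lambda_k\xi_k-\alpha_k^{-1}\big(\varphi_k(x_{k+1})-\delta\big)_+s_k,\qquad\lambda_k\in[0,1].$$

Since $x_{k+1}$ minimizes $J-\langle\xi_{k+1},\cdot\rangle$, the step is a denoising problem with two scalar multipliers.

### 2.4 Stopping Rule

For an arbitrary fixed $\tau>1$ we stop at

$$k^*=\min\{k\ge1:\Phi(x_k)\le\tau\delta\}.\tag{7}$$

By (5) and the definitions of $\delta$ and $\omega$,

$$\Phi\le\delta\ \text{ on }\mathcal C_0,\qquad x_{k^*}\in\mathcal C_\varepsilon\ \text{ with }\ \varepsilon=(\tau+1)\delta+2\omega.\tag{8}$$

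## 3 Convergence Analysis

We treat the three schemes together. In each of them $\varphi_k$ is convex and $L$-Lipschitz, $\varphi_k\le\Phi$, and $\varphi_k(x_k)=\Phi(x_k)$. The following is assumed from now on.

**Assumptions 1.** We have $\bar x\in\mathcal A\cap BV(\Omega)$, and $0<\alpha_k\le\overline\alpha$ for a fixed $\overline\alpha$.

The functional $J$ is strictly convex and has compact sublevel sets in $X$. Thus (4) has a unique solution $x^\dagger$, and (6a) is uniquely solvable. Since $\Psi_k$ is convex and continuous, the sum rule for subdifferentials [ET99] provides $\xi_{k+1}$ as in (6b).

### 3.1 Monotonicity

The schemes produce increasing lower bounds for the optimal value of (4).

**Proposition 2.** *For $k\ge1$, the numbers $j_k=J(x_k)+\beta_k$ satisfy $0\le J(x_k)\le j_k\le J(x^\dagger)$ and*

$$j_{k+1}-j_k\ge\frac\kappa2\|x_{k+1}-x_k\|_{L^2(\Omega)}^2+\frac1{2\overline\alpha}\big(\varphi_k(x_{k+1})-\delta\big)_+^2.\tag{9}$$

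*Proof.* We claim that $\Psi_k(x^\dagger)=0$ for all $k$. The first term vanishes because $\varphi_k(x^\dagger)\le\Phi(x^\dagger)\le\delta$. The second vanishes for $k=0$, and then by induction, since (6b) gives

$$\beta_{k+1}-\langle\xi_{k+1},x^\dagger-x_{k+1}\rangle\le\Psi_k(x^\dagger)=0.$$

Hence $j_{k+1}=\min(J+\Psi_k)\le J(x^\dagger)$. Moreover $\beta_k\ge0$.

For $k\ge1$ we have $\xi_k\in\partial J(x_k)$, so strong convexity yields

$$J(x_{k+1})+\big(\beta_k-\langle\xi_k,x_{k+1}-x_k\rangle\big)_+\ge j_k+\frac\kappa2\|x_{k+1}-x_k\|_{L^2(\Omega)}^2.$$

Adding the first term of $\Psi_k(x_{k+1})$ proves (9). □

### 3.2 Convergence of the Three Methods

**Theorem 3.** *For each of the three schemes and every $x_0\in\mathcal A$,*

$$k^*\le1+J(x^\dagger)\max\Big\{\frac{8\overline\alpha}{(\tau-1)^2\delta^2},\ \frac2\kappa\Big(\frac{2L}{(\tau-1)\delta}\Big)^\sigma\Big\}.\tag{10}$$

*Along any sequence of data with $\delta+\omega\to0$, we have $x_{k^*}\to x^\dagger$ in $L^s(\Omega)$ for all $s<\infty$, and $|x_{k^*}|_{BV(\Omega)}\to|x^\dagger|_{BV(\Omega)}$.*

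*Proof.* Let $1\le k<k^*$ and $\eta=(\tau-1)\delta/2$, so that $\varphi_k(x_k)>\delta+2\eta$. If $\varphi_k(x_{k+1})\ge\delta+\eta$, the right-hand side of (9) is at least $\eta^2/(2\overline\alpha)$. Otherwise $L\|x_{k+1}-x_k\|_X\ge\eta$, and since $|x_{k+1}-x_k|\le1$,

$$\|x_{k+1}-x_k\|_{L^2(\Omega)}^2\ge\|x_{k+1}-x_k\|_X^\sigma\ge(\eta/L)^\sigma.$$

Summing (9) gives (10).

As $J(x_{k^*})\le J(x^\dagger)$, every subsequence of stopped iterates has a further subsequence converging in $X$ to some $x$ with $J(x)\le J(x^\dagger)$. By (3) and (8), $x\in\mathcal C_0$, so $x=x^\dagger$. The whole sequence therefore converges, in every $L^s(\Omega)$ with $s<\infty$ because it is uniformly bounded. Lower semicontinuity and the upper bound give $J(x_{k^*})\to J(x^\dagger)$, which proves the last assertion. □

## 4 Application to Piecewise Constant Conductivities

It remains to decide when $x^\dagger=\bar x$. We call two disjoint domains $D,D'\subset\Omega$ *adjacent* if some ball in $\Omega$ centred on $\partial D\cap\partial D'$ is covered by $D\cup D'$ up to a null set. We call $D$ *adjacent to* $\Gamma$ if $B\cap\Omega\subset D$ for some ball $B$ centred on $\Gamma$.

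**Assumptions 2.** Up to a null set, $\Omega$ is the union of disjoint domains $D_1,\dots,D_m,G_1,\dots,G_n$, where $n\ge0$. On each of them $\gamma_0$, $\gamma_1$ and $\bar q$ are constant. Moreover:

(a) On each $D_i$ we have $\bar q=\gamma_0$ or $\bar q=\gamma_1$. Each $D_i$ is adjacent to $\Gamma$ or to some $D_j$ with $j<i$.

(b) Each $G_i$ is a Lipschitz domain, and $\overline{G_i}$ has an open neighbourhood $N\subset\Omega$ such that $N\setminus\overline{G_i}$ lies in some $D_j$ on which $\bar q=\gamma_0$.

None of these domains is known to the schemes. For constants $\gamma_0\ne\gamma_1$ and $K=\overline\Omega$, the two classes of the introduction satisfy all assumptions on $\bar q$:

- Let $\bar q=\gamma_0+(\gamma_1-\gamma_0)1_E$ for an open Lipschitz set $E$ with $\overline E\subset\Omega$. Take $n=0$ and let the $D_i$ be the components of $E$ and of $\Omega\setminus\overline E$. They can be ordered as in (a) because $\Omega$ is connected.
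- Let $G_1,\dots,G_n$ be Lipschitz domains with disjoint closures in $\Omega$ such that $D_1=\Omega\setminus\bigcup\overline{G_i}$ is connected. Let $\bar q=\gamma_0$ on $D_1$, with arbitrary constants between $\gamma_0$ and $\gamma_1$ on the $G_i$.

A piecewise constant $\gamma_1$ allows conductive and resistive inclusions together, if they lie in different known regions.

### 4.1 Basic Properties

Let Assumptions 2 hold. We write $G=\bigcup G_i$, $u^g=u^g_{\bar q}$ and $\psi=x-\bar x$.

**Lemma 4.** *There is $C$, depending only on $\gamma_0,\gamma_1$, such that for all $x\in\mathcal C_\varepsilon$ and $g\in L^2_\diamond(\Gamma)$,*

$$\int_{D_i}|\psi||\nabla u^g|^2\le C\int_{\Omega\setminus D_i}(|\psi|+1_G)|\nabla u^g|^2+C\varepsilon\|g\|^2,\tag{11}$$

$$-\int_{G_i}\psi|\nabla u^g|^2\le C\int_{\Omega\setminus G_i}(|\psi|+1_G)|\nabla u^g|^2+C\varepsilon\|g\|^2.\tag{12}$$

*Proof.* Let $w_1=M(x)-\bar q$ and $w_2=\bar q^2(R(x)-1/\bar q)$. Lemma 1 with $\tilde q=\bar q$ and the definition of $\mathcal C_\varepsilon$ give

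$$\int_\Omega w_l|\nabla u^g|^2\ge-\varepsilon\|g\|^2,\qquad l=1,2.$$

Since $M(\bar x)=H(\bar x)=\bar q$ outside $G$, we have $|w_l|\le C(|\psi|+1_G)$.

If $\bar q$ is the larger reference value on $D_i$, then $w_1$ is a negative constant times $|\psi|$ there. If it is the smaller one, the same holds for $w_2$. This proves (11).

On $G_i$, the function $w_1$ is a positive constant times $\psi$ if $\gamma_1>\gamma_0$, and $w_2$ is if $\gamma_1<\gamma_0$. This proves (12). □

For $F\in L^2(\Omega)^d$, let $w_F\in H^1(\Omega)$ have mean zero on $\Gamma$ and solve

$$\int_\Omega\bar q\nabla w_F\cdot\nabla v=\int_\Omega F\cdot\nabla v\qquad\text{for all }v\in H^1(\Omega).\tag{13}$$

Fields given on a subset are extended by zero. Taking $v=u^g$ shows

$$\int_\Omega F\cdot\nabla u^g=\int_\Gamma g\,w_F.\tag{14}$$

The next lemma is a version of the Runge approximation and localized potentials arguments of [KV85; Geb08].

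**Lemma 5.** *Let either $Z$ be a ball with $\overline Z\subset D_k$, or $Z=G_i$ and $k=m$. Put $W=Z\cup(\Omega\setminus\bigcup_{j\le k}D_j)$. If $h$ is harmonic near $\overline Z$, then $1_Z\nabla h$ is a limit in $L^2(W)^d$ of fields $\nabla u^g$.*

*Proof.* Let $F\in L^2(W)^d$ be orthogonal to all $\nabla u^g$, and let $w=w_F$. By (14), $w=0$ on $\Gamma$. For $j\le k$, the function $w$ is harmonic in the connected open set $D_j\setminus\overline Z$. We show by induction on $j$ that it vanishes there.

Take the ball $B$ from the adjacency condition for $D_j$, and shrink it so that it avoids $\overline Z$. If $B$ is centred on $\Gamma$, we may assume $B\cap\partial\Omega\subset\Gamma$. By (13), the extension of $w$ by zero is then harmonic in $B$, and hence vanishes. If $B$ joins $D_j$ to an earlier domain, then $\nabla w=0$ a.e. in $B\setminus D_j$. Thus $\bar q\nabla w$ is a constant multiple of $\nabla w$ in $B$. So $w$ is harmonic in $B$ and zero on an open subset, and again it vanishes in $B$. In both cases analyticity completes the step.

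Consequently $\overline Z$ has an open neighbourhood $N$ in which $h$ is harmonic and in which $w$ and $F$ vanish outside $\overline Z$. Choose $\zeta\in C_c^\infty(N)$ equal to one near $\overline Z$, and test (13) with $\zeta h$. This gives

$$\int_ZF\cdot\nabla h=\bar q|_Z\int_N\nabla w\cdot\nabla h=0,$$

since $w|_N$ has compact support. Hence $F$ is orthogonal to $1_Z\nabla h$. □

### 4.2 Identification of Shapes and Values

We now come to the main result. Its proof uses singular harmonic functions in the spirit of [Ale90]. For a pole $z$, the functions $h_l(y)=(y_l-z_l)|y-z|^{-d}$ are harmonic for $y\ne z$ and satisfy

$$\sum_{l=1}^d|\nabla h_l(y)|^2=d(d-1)|y-z|^{-2d}.\tag{15}$$

**Theorem 6.** *Under Assumptions 1 and 2, every $x\in\mathcal C_0$ coincides with $\bar x$ a.e. outside $G$. If in addition $x\in BV(\Omega)$, then*

$$|x|_{BV(\Omega)}=|\bar x|_{BV(\Omega)}+|x-\bar x|_{BV(\Omega)},\qquad\|x\|_{L^2(\Omega)}^2\ge\|\bar x\|_{L^2(\Omega)}^2+\|x-\bar x\|_{L^2(\Omega)}^2.\tag{16}$$

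*Hence $\bar x$ is the unique solution of (4), also for $\kappa=0$. If $n=0$, then $\mathcal C_0=\{\bar x\}$.*

*Proof.* Suppose $\psi=0$ on $D_1,\dots,D_{k-1}$, and let $Z$ be a ball with $\overline Z\subset D_k$. With $W$ as in Lemma 5, (11) gives

$$\int_Z|\psi||\nabla u^g|^2\le C\int_{W\setminus Z}|\nabla u^g|^2.$$

Lemma 5 with $h(y)=y_1$ yields $\int_Z|\psi|=0$. By induction, $\psi=0$ on all $D_k$.

Now (12) and Lemma 5 with $Z=G_i$ show that

$$\int_{G_i}\psi|\nabla h|^2\ge0\qquad\text{for all }h\text{ harmonic near }\overline{G_i}.\tag{17}$$

In particular $\int_{G_i}\psi\ge0$. As $\bar x$ equals a constant $t_i\ge0$ on $G_i$, we get $\int_\Omega\bar x\psi\ge0$. This is the inequality in (16).

Next we show that the inner trace $\psi^*$ of $\psi$ on $\partial G_i$ is nonnegative. By [AFP00, Theorem 3.87], almost every $y_0\in\partial G_i$ satisfies

$$s^{-d}\int_{G_i\cap B(y_0,s)}|\psi-\psi^*(y_0)|\to0\qquad\text{as }s\to0.$$

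Fix such a point. By the exterior cone property there are points $z_s$ with $|z_s-y_0|=s$ and $|y-z_s|\ge c(s+|y-y_0|)$ for all $y\in G_i$. The kernels $k_s(y)=s^d|y-z_s|^{-2d}$ satisfy $\int_{G_i}k_s\ge c>0$, because $|G_i\cap B(y_0,s)|\ge cs^d$. For every $T>1$,

$$\int_{G_i}|\psi-\psi^*(y_0)|\,k_s\le Cs^{-d}\int_{G_i\cap B(y_0,Ts)}|\psi-\psi^*(y_0)|+CT^{-d}.$$

So the left-hand side tends to zero with $s$. Since $\int_{G_i}\psi k_s\ge0$ by (15) and (17), it follows that $\psi^*(y_0)\ge0$.

Finally, $x$ and $\bar x$ agree outside $\overline G$, and both vanish on the outer side of each $\partial G_i$. Therefore

$$|x|_{BV(\Omega)}-|\bar x|_{BV(\Omega)}=\sum_i\Big(|\psi|_{BV(G_i)}+\int_{\partial G_i}\big(|t_i+\psi^*|-t_i\big)\Big)=|\psi|_{BV(\Omega)},$$

where the last step uses $\psi^*\ge0$. □

Since $|Q(x)-\bar q|\le C|x-\bar x|$, Theorems 3 and 6 combine to give global convergence.

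**Corollary 7.** *Let Assumptions 1 and 2 hold. For every starting value $x_0\in\mathcal A$, each of the three schemes stops after $O(\delta^{-\sigma})$ steps. As $\delta+\omega\to0$, we have $Q(x_{k^*})\to\bar q$ in $L^s(\Omega)$ for all $s<\infty$, and $|x_{k^*}|_{BV(\Omega)}\to|\bar x|_{BV(\Omega)}$.*

### 4.3 Convergence Rates

We now quantify the argument for inclusions in a homogeneous background. A logarithmic rate is what the stability and instability results of [AD05; DR03] lead one to expect.

**Assumptions 3.** Assumptions 2 hold with constant $\gamma_0,\gamma_1$, with $m=1$ and $n\ge1$, and with $D_1=U:=\Omega\setminus\overline G$. The boundaries $\partial G_i$ are of class $C^2$, and $K$ is a compact subset of $\Omega$ containing $G$.

Let $\varrho$ be the signed distance to $\partial G$, negative in $G$. It is $C^2$ near $\partial G$. Constants below may depend on $\Omega,\Gamma,K,G,\gamma_0,\gamma_1$. For small $r>0$ we consider two configurations:

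(i) $W=G\cup B(z,r/8)$ and $S=\{r/4\le|y-z|\le r/2\}$, where $z\in K$ and $\varrho(z)\ge r$;

(ii) $W=\{\varrho<r\}$ and $S=\{2r\le\varrho\le3r\}$.

We use the three-ball inequality (cf. [ARRV09]): there are $C$ and $\vartheta\in(0,1)$, depending only on $d$, such that

$$\sup_{2B}|w|\le C\big(\sup_B|w|\big)^\vartheta\big(\sup_{4B}|w|\big)^{1-\vartheta}\tag{18}$$

whenever $w$ is harmonic in the concentric ball $4B$.

**Lemma 8.** *Under Assumptions 3 there is $\mu_0>0$ such that the following holds for small $r$ in both configurations. If $F\in L^2(W)^d$ has norm one, $w=w_F$ and $b=\|w\|_{L^2(\Gamma)}$, then*

$$\sup_S\big(|w|+r|\nabla w|\big)\le Cr^{-d/2}b^\theta,\qquad\theta=r^{\mu_0}.$$

*Proof.* The function $w$ is harmonic in $\Omega\setminus\overline W$, and $\|w\|_{H^1(\Omega)}\le C$. Interior estimates settle the case $b>1$, so let $b\le1$.

Fix a ball $B^*$ centred on $\Gamma$, at positive distance from $K$, with $B^*\cap\partial\Omega\subset\Gamma$. By (13), the zero extension $\tilde w$ of $w$ satisfies $\int\tilde w\Delta v=\int_\Gamma w\,\partial_\nu v$ for $v\in C_c^\infty(B^*)$. Subtracting the corresponding double layer potential from $\tilde w$ thus gives a harmonic function in $B^*$. The potential is $O(b)$ in $L^1(B^*)$, and pointwise at any fixed distance from $\partial\Omega$. The harmonic function is therefore bounded in $L^1(B^*)$ and is $O(b)$ on a fixed ball outside $\overline\Omega$. A fixed number of applications of (18) gives $|w|\le Cb^{\vartheta_0}$ on a fixed ball $B_0\Subset B^*\cap\Omega$, for some $\vartheta_0\in(0,1)$.

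Each point of $S$ can be joined to the centre of $B_0$ by a curve of bounded length whose distance from $W\cup\partial\Omega$ at arclength $t$ is at least $c(r+t)$. In case (ii), first follow the outer normal of $G$ for a fixed small length. In case (i), move within $S$ to a ray from $z$ and follow it for a fixed small length, choosing the outer normal ray if $z$ is near $G$. In both cases continue along a path at a fixed distance from $\partial U$, which exists because $U$ is connected. In case (i), if this path comes close to $z$, divert it along a sphere about $z$ of sufficiently small fixed radius.

Along this curve we place $O(|\log r|)$ balls $B_j$ of radii $c'(r+t)$, with $c'$ small. They can be chosen so that the first lies in $B_0$, the last is centred at the given point, $B_{j+1}\subset2B_j$, and $8B_j\subset\Omega\setminus\overline W$. On $4B_j$ we have $|w|\le Cr^{-d/2}$. Hence $a_j=r^{d/2}\sup_{B_j}|w|$ satisfies $a_{j+1}\le Ca_j^\vartheta$. Iteration bounds the last $a_j$ by $Cb^{\vartheta_0\vartheta^{C|\log r|}}\le Cb^\theta$ for a suitable $\mu_0$. The gradient bound follows by an interior estimate. □

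We convert this into an approximation result by duality, as in [RS19].

**Lemma 9.** *Under Assumptions 3 there is $\mu>0$ such that the following holds for small $r$.*

*(a) In configuration (i), for each $\eta\in(0,1/2]$ there is $g\in L^2_\diamond(\Gamma)$ with*

$$\|\nabla u^g-1_{B(z,r/8)}e_1\|_{L^2(W)}\le\eta,\qquad\|g\|\le\eta^{-r^{-\mu}}.$$

*(b) In configuration (ii), for each $h$ harmonic near $\overline{G_i}$ with $\|h\|_{C^1(\overline{G_i})}\le1$ there is $g\in L^2_\diamond(\Gamma)$ with*

$$\|\nabla u^g-1_{G_i}\nabla h\|_{L^2(W)}\le Cr^{1/2},\qquad\|g\|\le\exp(r^{-\mu}).$$

*Proof.* Let $F,w,b$ be as in Lemma 8. Suppose that a field $Y\in L^2(W)^d$ satisfies

$$\int_WF\cdot Y\le\eta+Tb\qquad\text{for all such }F.\tag{19}$$

By (14), the right-hand side is the support function of the closed convex set $\{\nabla u^g|_W+Y':\|g\|\le T,\ \|Y'\|_{L^2(W)}\le\eta\}$. So $Y$ belongs to this set, and it suffices to verify (19). We shall use the elementary inequality

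$$b^\theta\le a+a^{-1/\theta}b\qquad(0<a\le1).\tag{20}$$

(a) Test (13) with $v=\zeta\,(y_1-z_1)$, where $\zeta$ is a smooth cutoff at scale $r$, equal to one on $B(z,r/4)$ and supported in $B(z,r/2)$. Then $\Delta v$ is supported in $S$ and bounded by $C/r$. Hence

$$\int_{B(z,r/8)}F\cdot e_1=-\gamma_0\int_Sw\Delta v\le Cr^{d/2-1}b^\theta\le Cb^\theta.$$

By (20), (19) holds with $T=C(C/\eta)^{1/\theta}$. This is at most $\eta^{-r^{-\mu}}$ for $\mu=\mu_0+1$ and small $r$.

(b) Extend $h|_{\overline{G_i}}$ to a function $\hat h$ with $\|\hat h\|_{W^{1,\infty}}\le C$. Let $\zeta$ equal one within distance $2r$ of $G_i$ and vanish beyond distance $3r$, with $|\nabla\zeta|\le1/r$. Test (13) with $\zeta\hat h$. The terms containing $\nabla\hat h$ outside $G_i$ are $O(r^{1/2})$, since the shell has volume $O(r)$. The term containing $\nabla\zeta$ is at most $C\sup_S|\nabla w|$. Moreover, by Green's formula and integration along normals,

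$$\Big|\int_{G_i}\nabla w\cdot\nabla h\Big|=\Big|\int_{\partial G_i}w\,\partial_\nu h\Big|\le C\sup_S|w|+C\int_{\{0<\varrho<2r\}}|\nabla w|.$$

The last integral is again $O(r^{1/2})$. Altogether,

$$\int_{G_i}F\cdot\nabla h\le Cr^{1/2}+Cr^{-1-d/2}b^\theta.$$

Now (20) with $a=r^{(d+3)/2}$ gives (19) with $\eta=Cr^{1/2}$ and $T=r^{-C/\theta}\le\exp(r^{-\mu})$. □

**Theorem 10.** *Let Assumptions 1 and 3 hold. There are $C,c>0$ such that, for each of the three schemes, every $x_0\in\mathcal A$ and all sufficiently small $\delta+\omega$,*

$$\|Q(x_{k^*})-\bar q\|_{L^2(\Omega)}^2+\big|\,|x_{k^*}|_{BV(\Omega)}-|\bar x|_{BV(\Omega)}\big|\le C\,|\log(\delta+\omega)|^{-c}.$$

*The constants depend only on $\Omega,\Gamma,K,G,\gamma_0,\gamma_1,\kappa$ and $\tau$.*

*Proof.* Write $x=x_{k^*}$. Then $x\in\mathcal C_\varepsilon$ with $\varepsilon$ as in (8), and $J(x)\le J(\bar x)$ by Proposition 2. Put $\ell=|\log\varepsilon|$ and $r=\ell^{-1/(3\mu)}$. Note that $\psi=x$ on $U$.

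*Step 1: the background.* Apply Lemma 9(a) with $\eta=\exp(-\ell^{2/3}/4)$, so that $\|g\|^2\le\varepsilon^{-1/2}$. By (11),

$$\int_{B(z,r/8)}x\le2\int_Ux|\nabla u^g|^2+2\eta^2\le C(\eta^2+\varepsilon^{1/2})\le C\eta^2.$$

We cover $K\cap\{\varrho\ge r\}$ by $Cr^{-d}$ such balls and recall that $x=0$ outside $K$. This gives

$$\int_{\{\varrho\ge r\}}x\le Cr^{-d}\exp(-\ell^{2/3}/2),\qquad\text{and hence}\qquad\int_Ux\le Cr.\tag{21}$$

*Step 2: the inclusions.* Take $h$ and $g$ as in Lemma 9(b), so that $\|g\|\le\exp(\ell^{1/3})$. By Hölder's inequality, (1) and (21),

$$\int_{\{\varrho\ge r\}}x|\nabla u^g|^2+\varepsilon\|g\|^2\le C\Big(r^{-d/\sigma}e^{-\ell^{2/3}/(2\sigma)}+e^{-\ell}\Big)e^{2\ell^{1/3}}\le Cr.$$

Lemma 9(b) also gives $\int_{\{\varrho<r\}\setminus G_i}|\nabla u^g|^2\le Cr$. We insert both bounds in (12) and replace $\nabla u^g$ by $\nabla h$ on $G_i$. After rescaling $h$, we obtain

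$$\int_{G_i}\psi|\nabla h|^2\ge-Cr^{1/2}\|h\|_{C^1(\overline{G_i})}^2\qquad\text{for all }h\text{ harmonic near }\overline{G_i}.\tag{22}$$

The choice $h(y)=y_1$ shows that $\int_\Omega\bar x\psi\ge-Cr^{1/2}$.

*Step 3: the total variation.* Let $s=r^{1/(2d+2)}$ and $\Sigma_s=\{z:\operatorname{dist}(z,G_i)=s\}$. For poles $z\in\Sigma_s$, the functions in (15) have $C^1(\overline{G_i})$-norm at most $Cs^{-d}$. Integrating (22) over these poles gives

$$\int_{G_i}\psi\,s^dI_s\ge-Cr^{1/2}s^{-d}=-Cs,\qquad I_s(y)=\int_{\Sigma_s}|y-z|^{-2d}\,dS(z).\tag{23}$$

For $y\in G_i$ put $t=s-\varrho(y)$. We claim that

$$I_s(y)=c_d\,t^{-d-1}+O(t^{-d}),\qquad c_d=\int_{\mathbb R^{d-1}}(1+|z'|^2)^{-d}\,dz'.\tag{24}$$

Only small $t$ need be considered, and then $t=\operatorname{dist}(y,\Sigma_s)$. In a fixed neighbourhood of the closest point, $\Sigma_s$ is a graph over its tangent plane, with height $O(|z'|^2)$ and area element $1+O(|z'|^2)$, uniformly in $s$. There

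$$|y-z|^2=(t^2+|z'|^2)\big(1+O(t+|z'|^2)\big).$$

The rest of $\Sigma_s$ contributes $O(1)$, and integration in $z'$ gives (24). Since $d\ge2$, we have $\int_{G_i}s^dt^{-d}\le Cs$. Thus (23) and (24) imply

$$\int_G\psi\,s^d(s-\varrho)^{-d-1}\ge-Cs.\tag{25}$$

Fix a smooth cutoff $0\le\chi\le1$ on $\mathbb R$, equal to one near $0$ and with small support. Define

$$\Xi=\chi(\varrho)\Big(\frac{s}{s-\min\{\varrho,0\}}\Big)^d\nabla\varrho.$$

This field is Lipschitz and compactly supported in $\Omega$. It satisfies $|\Xi|\le1$ and equals the outer normal on $\partial G$. Hence $\int\bar x\operatorname{div}\Xi=|\bar x|_{BV(\Omega)}$ and $\int x\operatorname{div}\Xi\le|x|_{BV(\Omega)}$. Its divergence is bounded on $U$ independently of $s$, while on $G$

$$\operatorname{div}\Xi=d\,s^d(s-\varrho)^{-d-1}+O\big(s^d(s-\varrho)^{-d}\big).$$

By (21) and (25),

$$|x|_{BV(\Omega)}-|\bar x|_{BV(\Omega)}\ge\int_\Omega\psi\operatorname{div}\Xi\ge-Cs.\tag{26}$$

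*Step 4: conclusion.* The bound $J(x)\le J(\bar x)$ and Step 2 give

$$\frac\kappa2\|\psi\|_{L^2(\Omega)}^2+|x|_{BV(\Omega)}-|\bar x|_{BV(\Omega)}\le-\kappa\int_\Omega\bar x\psi\le Cr^{1/2}.$$

Together with (26), this bounds both $\|\psi\|_{L^2(\Omega)}^2$ and the modulus of the difference of the total variations by $Cs=C\ell^{-1/(6\mu(d+1))}$. The assertion follows from $|Q(x)-\bar q|\le C|\psi|$. □

## 5 Conclusions

For two known materials with Lipschitz interfaces, and for separated constant inclusions without holes whose values lie between a known background and a known bound, impedance tomography is equivalent to the convex total variation problem (4). Three iterative schemes with convex subproblems regularize it globally. The energy bounds of Lemma 1 make every linearization of the residual a lower bound, and this replaces the tangential cone condition.

The results concern the modified schemes (6) with exactly solved subproblems. They make no assertion about the original least-squares iterations of [BB09], and the schemes have not been tested numerically here.

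Some restriction on $\bar q$ is necessary for exactness. If $\gamma_0,\gamma_1$ are constant, $K=\overline\Omega$, and a nonconstant $\bar q$ lies between $H(1/2)$ and $M(1/2)$, then the constant $1/2$ is feasible in (4) and has smaller total variation than $\bar x$. Inclusions of unknown sign and nested layers with several unknown values are not covered. Whether they admit another exact convex formulation remains open.
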